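# THE NUMBER OF LEAST SQUARES SOLVES NEEDED FOR GAUSSIAN LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bramley and Winnicka observed that Han's algorithm for minimizing $\|(Ax-b)_+\|$ is slowest, on Gaussian $m\times n$ data, when $m\approx2n$. This paper proves that a slowdown there is unavoidable for every method that accesses $A$ only through weighted, possibly regularized, least squares solves and returns a linear combination of their solutions. The weights may be adaptive and arbitrarily ill conditioned. On Gaussian data with $m=2n$, such a method needs at least $(\frac12-o(1))\log_9n$ solves with high probability, whereas $O(\log\log n)$ solves suffice at every other fixed ratio $m/n$. For $m=2n(1+\delta)$, with $\delta$ bounded and at least $n^{-1/1400}$, the optimal number of solves is

$$2\log_3(1/\delta)+\log_{3/2}\log n+O(1).$$

The proofs rest on a comparison between adaptive sequences of solves and independent Gaussian vectors. Arithmetic is assumed exact.

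**1. Introduction.** A least squares solution of $m$ inequalities $Ax\le b$ in $n$ unknowns is a minimizer of

$$f(x)=\tfrac12\|(Ax-b)_+\|^2 .$$

Han's algorithm [10] finds one by repeatedly solving an ordinary least squares problem on the active rows and searching along the resulting direction. Regularized Newton methods [13] and interior point methods based on the normal equations work similarly, with other weights on the rows. In each case the solves dominate the cost.

Bramley and Winnicka [2] ran Han's algorithm on data with independent standard normal entries. They saw very few iterations for $m<n$ and a peak near $m=2n$, and they asked whether $\max(m,n)+1$ iterations always suffice. One motive for that question was linear programming, for which strongly polynomial algorithms have recently been obtained by other means; see [12] and the work of OpenAI described there. Those results do not explain the experiments. It is classical that $m=2n$ is the threshold for consistency [7, 17], and a slowdown of gradient descent at the threshold has been studied in the physics literature [11]. A direct solve, however, can cope with the ill conditioning that slows gradient descent. One might therefore hope that better weights, or use of all the previous directions, would remove the peak.

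This paper shows that they cannot. We consider all methods that learn about $A$ only through weighted least squares solves and return a combination of the solutions, with no limit on the computation between solves. Write $m=2n(1+\delta)$. On Gaussian data, the number of solves such a method needs diverges as $\delta$ approaches zero from either side, and is at least of order $\log n$ at $\delta=0$. For bounded $\delta\ge n^{-1/1400}$, the best method takes

$$N(n,\delta)=2\log_3(1/\delta)+\log_{3/2}\log n \tag{1}$$

solves, up to an additive constant. Both terms come from one scalar recursion. It divides a squared error by about 3 until that quantity reaches $\delta^2$, and it converges with order $3/2$ afterwards.

Section 2 defines the class of methods, and Section 3 proves the comparison theorem. Sections 4 and 5 contain the lower and upper bounds. Section 6 shows that Han's algorithm, started at the origin, takes more iterations at $m=2n$ than at small or large fixed ratios.

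**2. Basics of Gaussian systems of inequalities.** The entries of $A\in\Re^{m\times n}$ and $b\in\Re^m$ are independent standard normal variables, and the rows of $A$ are $a_i^T$. We write

$$y=Ax-b,\quad I(x)=\{i:y_i\ge0\},\quad f^*=\min f,\quad \kappa=\frac{2n}{m}=\frac1{1+\delta},\quad \varepsilon=\frac{\log^6n}{\sqrt n}.$$

On $\Re^m$ we also use the normalized product $\langle p,q\rangle=p^Tq/m$ and its norm $\|p\|_m$. Unless stated otherwise, $n\le m\le\Lambda n$ for a fixed $\Lambda$, and the positive constants $c,C$, including those implicit in $O(\cdot)$ and $\asymp$, depend only on $\Lambda$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly in $m$ and in the method.

We use Gaussian concentration, Bernstein's inequality and nets of the sphere as in [16]. In particular, the singular values of a standard Gaussian $p\times q$ matrix, $p\ge q$, lie within $\sqrt q+t$ of $\sqrt p$ except with probability $2e^{-t^2/2}$.

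A *method with $T$ steps* proceeds as follows. At step $k$ it chooses a positive semidefinite $D\in\Re^{m\times m}$, a number $\mu\ge0$ and a vector $z\in\Re^m$, with $z\in\operatorname{range}(D)$ if $\mu=0$. It receives

$$d_k=(A^TDA+\mu\,\mathrm{Id})^\dagger A^Tz\qquad\text{and}\qquad Ad_k. \tag{2}$$

Finally it returns a linear combination $x$ of $d_1,\dots,d_T$. All its choices are Borel functions of $b$, the earlier answers, and independent random variables. Each solve counts as a step, even if it reuses a factorization. A method that stops early can be padded with idle steps.

The choice $D=0$, $\mu=1$ gives the product $A^Tz$. Han's algorithm, started at $x^0=0$, takes $\mu=0$, lets $D$ be the diagonal indicator of $I(x)$, and takes $z=-Dy$. Its line search needs only $y$ and $Ad_k$, so it belongs to the class.

Call a method *regular* if always $D\succ0$ and $\mu>0$. With $P=\mu D^{-1}$ and $r=D^{-1}z$, a regular step is

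$$d_k=A^Tw,\qquad (P+AA^T)w=r. \tag{3}$$

PROPOSITION 2.1. *For fixed $m,n,T$, the output of a deterministic method is a limit in probability of outputs of regular deterministic methods with $T$ steps.*

*Proof.* We approximate the whole list of answers, by induction on $k$. Replacing $(D,\mu)$ by $(D+\eta^2\mathrm{Id},\mu+\eta)$ changes (2) by an amount tending to zero with $\eta$, because $A^Tz$ lies in the range of $A^TDA+\mu\,\mathrm{Id}$. Fix a small $\eta$. By the theorems of Lusin and Tietze, the resulting pair $(\log P,r)$ agrees, outside an event of arbitrarily small probability, with a continuous function of $b$ and the earlier answers. The answer (3) is continuous in $(P,r)$. Applying this function to sufficiently good approximations of the earlier answers therefore approximates the $k$th answer. The coefficients of the output are treated in the same way. □

Thus lower bounds on $f(x)$ need only be proved for regular deterministic methods. Randomized methods are covered by conditioning on their random variables.

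The law of the solution follows from the classical sign-change argument of [7, 17]. Let $I^*$ be the support of the optimal residual $(Ax^*-b)_+$, which is unique [10].

PROPOSITION 2.2. *If $|I|>n$ and the event $E$ is invariant under sign changes of the rows of $[A,b]$, then $\Pr(I^*=I,\ E)=2^{-m}\Pr(E)$. In particular, w.h.p.*

$$\left|\,2f^*/m-(1-\kappa)_+/2\,\right|\le\varepsilon. \tag{4}$$

*Proof.* Almost surely, a nonempty $I^*$ has more than $n$ elements, since its rows are dependent. The vector $x_I=A_I^\dagger b_I$ is unaffected by sign changes, and $Ax_I-b$ almost surely has no zero entry. We have $I^*=I$ exactly when this residual is positive on $I$ and negative elsewhere, which holds for one of the $2^m$ choices of signs. This proves the formula. It follows that $2f^*$ is $\chi^2$ with $(S-n)_+$ degrees of freedom, where $S$ is binomial $(m,\frac12)$. This gives (4). □

**3. A Gaussian model for a sequence of solves.** After a matrix-vector product is revealed, the unrevealed part of a Gaussian matrix is still Gaussian. This fails after a solve. We show that the discrepancy is small, whatever the weights.

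Let $G$ be a standard Gaussian $p\times q$ matrix, with $p\ge2$ and $2\le q\le n$. For fixed $P\succ0$ and $r\ne0$, put $w=(P+GG^T)^{-1}r$ and

$$\hat w=\frac w{\|w\|},\quad \xi=\frac{G^Tw}{\|G^Tw\|},\quad u=G\xi,\quad g=u-\sqrt n\,\hat w,\quad Z=G-u\xi^T. \tag{5}$$

Then $Z\xi=0$, $Z^Tw=0$, $u^Tw>0$ and $(P+uu^T)w=r$. The last equation says that $w$ is the unique minimizer of the strictly convex function

$$\tfrac12w^TPw-r^Tw+\tfrac12\left(g^Tw+\sqrt n\,\|w\|\right)_+^2. \tag{6}$$

Define the *reference law* of $(g,\xi,Z)$ as follows. The vector $g$ is standard Gaussian, and $\xi$ is independent and uniform on the sphere. Given these, $w$ is the minimizer of (6), which is nonzero, and $Z$ is standard Gaussian on the space $\{Z:Z\xi=0,\ Z^Tw=0\}$.

LEMMA 3.1. *The actual law of $(g,\xi,Z)$ has a density $\ell$ with respect to the reference law. For every integer $h\ge2$,*

$$\|\ell\|_{L^h}\le Ce^{(n-q)/2}(en)^h,$$

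*where $C$ is absolute.*

*Proof.* Regard $w=(P+uu^T)^{-1}r$, $\hat w$ and $\sigma=u^T\hat w$ as functions of $u$. Consider the triples $(\xi,u,Z)$ with $\|\xi\|=1$, $\sigma>0$, $Z\xi=0$ and $Z^T\hat w=0$. For such a triple, $G=u\xi^T+Z$ satisfies $(P+GG^T)w=r$ and $G^Tw=(u^Tw)\xi$. So the triples correspond bijectively to the matrices with $G^TP^{-1}r\ne0$, a set of full measure.

Let $M=\partial\hat w/\partial u$, and let $Q\succeq0$ be the compression of $(P+uu^T)^{-1}$ to $w^\perp$. The range of $M$ lies in $w^\perp$, and differentiation gives $M=-\sigma Q$ on $w^\perp$. Differentiating the two constraints on $Z$, we obtain

$$\dot G\xi=\dot u-Z\dot\xi,\qquad (\mathrm{Id}-\xi\xi^T)\dot G^T\hat w=\sigma\dot\xi-Z^TM\dot u.$$

The remaining block of $\dot G$ is the free variation of $Z$ plus a term in $\dot\xi$. By block elimination, the Jacobian of $(\xi,u,Z)\mapsto G$ is $\sigma^{q-1}\det(\mathrm{Id}+Z^TQZ)$.

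Now change variables from $u$ to $g$. This map is injective on $\{\sigma>0\}$, because (6) recovers $w$, and hence $u$, from $g$. Its Jacobian is $\det(\mathrm{Id}-\sqrt nM)=\det(\mathrm{Id}+tQ)$, where $t=\sigma\sqrt n$. Also

$$\|G\|_F^2=\|g\|^2+\|Z\|_F^2+2t-n.$$

Hence $\ell$ vanishes off the image of this map, and on the image

$$\ell=c_q\,\sigma^{q-1}e^{n/2-t}\,\frac{\det(\mathrm{Id}+Z^TQZ)}{\det(\mathrm{Id}+tQ)},\qquad c_q=\frac{\operatorname{area}(S^{q-1})}{(2\pi)^{(q-1)/2}}. \tag{7}$$

Condition on $(g,\xi)$, and diagonalize $Q$ on $w^\perp$, with eigenvalues $\lambda_i$. The numerator in (7) is $\sum_S\det(Z_SZ_S^T)\prod_{i\in S}\lambda_i$, summed over sets of at most $q-1$ rows. Under the reference law, a determinant with $|S|=j$ is a product of independent $\chi^2_\nu$ variables, $\nu=q-1,\dots,q-j$. Since $\|\chi^2_\nu\|_{L^h}\le\nu e^{(h-1)/\nu}$, its $L^h$ norm is at most

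$$(eq)^{h-1}\frac{(q-1)!}{(q-1-j)!}\le(eq)^{h-1}(q-1)!\,e^t\,t^{\,j-(q-1)}.$$

Here we used $t^l/l!\le e^t$. Summing over $S$ produces $\det(\mathrm{Id}+tQ)$, which cancels the denominator. The dependence on $t$ cancels as well, leaving

$$\|\ell\|_{L^h}\le(eq)^{h-1}c_q\,(q-1)!\,n^{-(q-1)/2}e^{n/2}.$$

By Stirling's formula, $c_q(q-1)!\,q^{-(q-1)/2}e^{q/2}\le C\sqrt q$, and the lemma follows. □

We apply this construction at each step of a regular method. Put $\gamma_0=-b$ and $A_0=A$. Suppose that $k-1$ steps have produced orthonormal vectors $\hat w_j$, orthonormal vectors $\xi_j$, and a decomposition

$$A=\sum_{j<k}u_j\xi_j^T+A_{k-1},\qquad A_{k-1}\xi_j=0,\quad A_{k-1}^T\hat w_j=0\quad(j<k).$$

Let $\Pi_k$ project onto the orthogonal complement of these $\hat w_j$. Eliminating the components of $w$ along them from (3) leaves

$$(\tilde P+A_{k-1}A_{k-1}^T)\,\Pi_kw=\tilde r$$

on the range of $\Pi_k$. The Schur complement $\tilde P\succ0$ and the vector $\tilde r$ do not involve $A_{k-1}$. Applying (5) to this system defines $\hat w_k,\xi_k,u_k,g_k$ and $A_k=Z$. If $\tilde r=0$, then $\Pi_kw=0$, and we apply (5) with some nonzero right side chosen by a fixed rule.

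In either case the solution $w$ of (3) minimizes

$$\Psi_k(w)=\tfrac12w^TPw-r^Tw+\tfrac12\sum_{j<k}(u_j^Tw)^2+\tfrac12\left(g_k^Tw+\sqrt n\,\|\Pi_kw\|\right)_+^2, \tag{8}$$

and $d_k=\sum_{j\le k}(u_j^Tw)\xi_j$. With $\omega_k=-\sqrt n\,\hat w_k$, we have

$$A\xi_k=u_k=g_k-\omega_k,\qquad \|\omega_k\|_m^2=\kappa/2,\qquad \langle\omega_j,\omega_k\rangle=0\quad(j\ne k). \tag{9}$$

Finally, let $\gamma_k$ be $g_k$ plus an independent standard Gaussian vector in the null space of $\Pi_k$.

We call the list of the $\gamma_j$ and $\xi_j$ the *history*. Through (6), (8) and (9), it determines the vectors $\omega_j,u_j$ and all the answers. We allow $(P,r)$ to be any Borel function of the earlier history. Under the *reference law* $\Pr_{\rm ref}$ of the history, given the past, $\gamma_k$ is standard Gaussian in $\Re^m$ and $\xi_k$ is an independent uniform unit vector orthogonal to its predecessors.

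THEOREM 3.2. *Let $1\le T<\min(m,n)$. For every rule for choosing $(P,r)$ and every event $E$ determined by the history of $T$ steps,*

$$\Pr(E)\le n^{CT^2}\,\Pr\nolimits_{\rm ref}(E)^{1/3},$$

*where $C$ is absolute.*

*Proof.* Let $\Pr_k$ be the law in which the first $k$ steps follow the reference law, $A_k$ is conditionally standard Gaussian on the remaining subspaces, and the later steps are computed from $A_k$. Then $\Pr_0=\Pr$ and $\Pr_T=\Pr_{\rm ref}$. Lemma 3.1 with $h=T+1$ and Hölder's inequality give

$$\Pr\nolimits_{k-1}(E)\le(Cn)^{T+1}\Pr\nolimits_k(E)^{T/(T+1)}.$$

Combine these inequalities, using $(T/(T+1))^T>1/3$. □

Several earlier results are related to this one. The function (6) is the auxiliary problem of Gordon's comparison method [9, 15], and (7) is a formula of Kac–Rice type. Conditioning on matrix-vector products was used by Bolthausen [1], and it underlies lower bounds for first order methods [3, 5]. Iterated solves were analyzed with fresh data at every step in [6]. The closest work we know is [4], which treats repeated use of the same data under regularity assumptions on the updates. Theorem 3.2 concerns only linear solves, but it assumes neither continuity of the method nor any bound on condition numbers. This is what permits lower bounds against all methods of Section 2.

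**4. Lower bounds.** The argument has two parts. A nearly optimal $x$ forces a combination of the $\omega_k$ to approximate the positive part of a Gaussian vector. But each $\omega_k$ is essentially affine in the newest Gaussian vector $\gamma_k$, and this limits how quickly the positive part can be approximated.

For a unit vector $v=(v_0,\dots,v_T)$, put

$$B=\sum_{j=0}^Tv_j\gamma_j,\qquad s_k=\sum_{j>k}v_j^2.$$

For the moment regard the $\gamma_j$ as independent standard normal scalars. Let $\mathcal H_0=\{0\}$. For $k\ge1$, let $\mathcal H_k$ consist of the square integrable functions $\psi+\theta\gamma_k$, where $\psi$ and $\theta$ depend only on $\gamma_{<k}=(\gamma_0,\dots,\gamma_{k-1})$. These spaces increase with $k$.

Let $\phi_k$ be $B_+$ minus its orthogonal projection on $\mathcal H_k$, and let $F_k=\mathrm E\phi_k^2$. Then $\phi_0=B_+$, and for $k\ge1$,

$$\phi_k=B_+-\mathrm E[B_+\mid\gamma_{<k}]-\gamma_k\,\mathrm E[\gamma_kB_+\mid\gamma_{<k}].$$

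By Gaussian integration by parts, the last conditional expectation equals $v_k\Pr(B>0\mid\gamma_{<k})$.

LEMMA 4.1. *For $k\ge1$, define $\vartheta\in[0,\pi/2]$ by $1-\cos\vartheta=s_{k-1}$. Then*

$$2F_k=s_k+\frac{\vartheta-\sin\vartheta-s_k\vartheta}{\pi}. \tag{10}$$

*Proof.* Resampling $\gamma_k,\dots,\gamma_T$ gives a copy $B'$ whose correlation with $B$ is $\cos\vartheta$. Thus

$$F_k=\tfrac12-\mathrm E[B_+B'_+]-(s_{k-1}-s_k)\Pr(B>0,B'>0).$$

In polar coordinates, the expectation evaluates to $(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/2\pi$ and the probability to $(\pi-\vartheta)/2\pi$. Substitution gives (10). □

We shall also use

$$\frac13\le R(\vartheta):=\frac{\vartheta-\sin\vartheta}{\vartheta(1-\cos\vartheta)}\le\frac12,\qquad R(\vartheta)=\frac13+O(\vartheta^2). \tag{11}$$

The two bounds hold because, on $(0,\pi/2]$, the function $(1-\cos t)/t^2$ is decreasing and $1-\cos t$ is convex.

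Applied row by row to the vectors $\gamma_j$, the functions $B$ and $\phi_k$ become vectors in $\Re^m$.

LEMMA 4.2. *Let $T\le\log n$. W.h.p. the following quantities are at most $\varepsilon/\log n$, simultaneously for all unit vectors $v$:*

1. *$\|\gamma_k-g_k\|_m$, for $1\le k\le T$;*
2. *$|\langle X,Y\rangle-\mathrm E[XY]|$, where $X$ and $Y$ are among the $\gamma_j$ and $\phi_j$, and the expectation refers to the scalar versions;*
3. *$|\langle\omega_j,\phi_k\rangle|$, for $1\le j\le k\le T$.*

*Proof.* Let $L=\lceil\log^4n\rceil$. By Theorem 3.2, it suffices to bound the failure probability by $e^{-cL}$ under the reference law, where the $\gamma_j$ are independent. Every estimate below fails with at most such a probability, and we may take unions of $e^{O(\log^2n)}$ of these events.

The first claim is a $\chi^2$ tail bound. When all entries of the $\gamma_j$ are at most $L$ in size, the entries of $\phi_k$ are $CL^3$-Lipschitz in $v$. So for the other claims we may restrict $v$ to a net of mesh $m^{-2}$, and then fix $v$. The second claim is now Bernstein's inequality.

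For the third, condition on the history before step $k$, and write $\phi=\phi_k$ and $\gamma=\gamma_k$. The pairs of entries $(\phi^i,\gamma^i)$ are independent over the rows $i$. The members of each pair are centered and uncorrelated. They are subgaussian, being 2-Lipschitz functions of standard Gaussians. In particular, $|p^T\phi|\le C\sqrt L$ for a fixed unit vector $p$, which settles the case $j<k$.

We next show that, for a fixed $m\times m$ matrix $\Theta$,

$$|\phi^T\Theta\gamma|\le CL\|\Theta\gamma\|. \tag{12}$$

First, $|\phi^T\Theta\gamma|\le CL\|\Theta\|_F$. For the diagonal terms this is Bernstein's inequality. The off-diagonal sum is four times the average, over subsets $S$, of $\sum_{i\in S,l\notin S}\Theta_{il}\phi^i\gamma^l$. In each such sum the two families of variables are independent. Two applications of the subgaussian moment bound show that its $L$th moment is at most $(CL\|\Theta\|_F)^L$, and Minkowski's and Markov's inequalities give the assertion.

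Now write $\Theta=\Theta_1+\Theta_2$, where $\Theta_1$ retains the $L$ largest singular values $\sigma_1\ge\dots\ge\sigma_L$. The projection of $\phi$ on the range of $\Theta_1$ has norm at most $CL$. In the basis of right singular vectors, each successive block of $L$ coordinates of $\gamma$ has squared norm at least $L/2$. Hence

$$\|\Theta\gamma\|^2\ge\frac L2\sum_{l\ge1}\sigma_{lL}^2\ge\frac12\|\Theta_2\|_F^2.$$

Applying the Frobenius bound to $\Theta_2$ proves (12).

Split $\Theta\gamma$ into its components parallel and orthogonal to the fixed vector $\Theta\tilde r$, and apply (12) to the second. We obtain

$$|\phi^T\Theta(\tilde r-\beta\gamma)|\le CL\|\Theta(\tilde r-\beta\gamma)\|\qquad\text{for all }\beta\in\Re. \tag{13}$$

Stationarity in (6) shows that $\hat w_k$ is a multiple of $(\tilde P+t\,\mathrm{Id})^{-1}\Pi_k(\tilde r-\beta\gamma)$, for some $t,\beta\ge0$ depending on $\gamma$. It remains to discretize $t$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\tilde P$, and suppose that exactly $l$ of them are at most $t$. With $\tau=\lambda_l/t$ and $\tau'=t/\lambda_{l+1}$, both in $[0,1]$,

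$$\frac1{\lambda_i+t}=\frac{t^{-1}}{1+\tau\lambda_i/\lambda_l}\quad(i\le l),\qquad \frac1{\lambda_i+t}=\frac{\lambda_i^{-1}}{1+\tau'\lambda_{l+1}/\lambda_i}\quad(i>l).$$

An empty group is omitted. Rounding $\tau$ and $\tau'$ to multiples of $1/m$ changes each number by a factor $1+O(1/m)$. So, up to an error of norm $O(1/m)$, the unit vector $\hat w_k$ is an orthogonal sum of two multiples of vectors $\Theta(\tilde r-\beta\gamma)$, with $\Theta$ in a fixed list of $O(m^2)$ matrices. Applying (13) to this list gives $|\hat w_k^T\phi|\le CL$, as required. □

Now let $x$ be the output of a regular method. It lies in the span of the $\xi_j$. Choose

$$v_0=(1+\|x\|^2)^{-1/2},\qquad v_j=v_0\,\xi_j^Tx,\qquad \omega=\sum_{j\ge1}v_j\omega_j,$$

and work on the event of Lemma 4.2. By (9),

$$\|v_0y-(B-\omega)\|_m\le\varepsilon,\qquad \|\omega\|_m^2=\kappa s_0/2.$$

Let $e=B_+/\|B_+\|_m$ and $\Xi=\|\omega\|_m-\langle\omega,e\rangle$. Since $\|y_+\|_m\ge\langle y,e\rangle$ and $\|B_+\|_m=1/\sqrt2+O(\varepsilon)$,

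$$0\le\Xi\le v_0\|y_+\|_m+\frac{\sqrt{\kappa s_0}-1}{\sqrt2}+C\varepsilon,\qquad \big\|\,\omega-\|\omega\|_m\,e\,\big\|_m^2=2\|\omega\|_m\,\Xi. \tag{14}$$

LEMMA 4.3. *On this event, if $\|\omega-\kappa B_+\|_m\le\zeta$ and $\zeta\ge\sqrt\varepsilon$, then*

$$\sqrt{2\kappa F_k}\le\sqrt{s_k}+C\zeta\qquad(1\le k\le T).$$

*Proof.* The terms of $\omega$ with $j\le k$ contribute at most $\varepsilon$ to $\langle\omega,\phi_k\rangle$. The sum of the other terms has norm $\sqrt{\kappa s_k/2}$. Both $\langle B_+,\phi_k\rangle$ and $\|\phi_k\|_m^2$ are within $\varepsilon$ of $F_k$. Hence

$$\kappa\|\phi_k\|_m^2\le\left(\sqrt{\kappa s_k/2}+\zeta\right)\|\phi_k\|_m+C\varepsilon.$$

Solving this quadratic inequality gives the result. □

The first main result covers both sides of the threshold.

THEOREM 4.4. *For Gaussian data with $n\le m\le\Lambda n$, the output $x$ of any method with $T$ steps satisfies, w.h.p.,*

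$$\frac{2f(x)}m+|\delta|+\varepsilon\ge c\,9^{-T}.$$

*Consequently, if $T\le\log_9\frac1{|\delta|+\varepsilon}-C$, then w.h.p. $x$ is not a least squares solution. At $m=2n$ this threshold is $(\frac12-o(1))\log_9n$.*

*Proof.* The inequality is trivial for $T>\log n$, and by Proposition 2.1 we may assume that the method is regular. Put $\zeta^2=\|y_+\|_m^2+|\delta|+\varepsilon$. We may also assume that $\zeta$ is smaller than any prescribed constant. Since $s_0=1-v_0^2$, (14) gives

$$0\le\Xi\le v_0\zeta-v_0^2/3+C\zeta^2.$$

Therefore $v_0\le C\zeta$ and $\Xi\le C\zeta^2$. It follows that $s_0\ge\frac12$ and $\|\omega-\kappa B_+\|_m\le C\zeta$. As $\kappa=1+O(\zeta^2)$, Lemma 4.3 and (10) yield

$$\vartheta-\sin\vartheta-s_k\vartheta\le C\zeta\sqrt{s_k}+C\zeta^2.$$

Note that $s_k\le s_{k-1}\le\vartheta^2$. If $\vartheta\ge\zeta$, divide by $\vartheta$ and use (11) to get

$$s_k\ge s_{k-1}/3-C\zeta.$$

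This also holds if $\vartheta<\zeta$, since then $s_{k-1}<\zeta^2$. Iterating gives $0=s_T\ge3^{-T}/2-C\zeta$, which proves the inequality. The last assertions follow from (4). □

For $\delta>0$ we can be more precise. Define

$$\Phi_\delta(1-\cos\vartheta)=\frac{\vartheta-\sin\vartheta}{\vartheta+\pi\delta},\qquad \bar s_0=\frac1{1+\delta},\qquad \bar s_k=\Phi_\delta(\bar s_{k-1}). \tag{15}$$

By (10), the equation $s_k=2F_k/(1+\delta)$ is equivalent to $s_k=\Phi_\delta(s_{k-1})$. Differentiation gives $0\le\Phi_\delta'\le\tan(\vartheta/2)/\vartheta\le2/\pi$, and (11) gives $\bar s_k\le\bar s_{k-1}/2$.

LEMMA 4.5. *Let $n^{-1/1400}\le\delta\le C$ and $n^{-1}\le\eta\le n^{-1/9}$. The first $k$ with $\bar s_k\le\eta$ is $N(n,\delta)+O(1)$.*

*Proof.* Write $\bar s_k=1-\cos\vartheta_k$, so that $\vartheta_k\asymp\sqrt{\bar s_k}$ and

$$\bar s_{k+1}=\bar s_k\,\frac{R(\vartheta_k)}{1+\pi\delta/\vartheta_k}.$$

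Let $k_1$ be the first index with $\vartheta_k\le\delta$. Because $\bar s_k$ at least halves at each step, the sums of $\vartheta_k^2$ and of $\delta/\vartheta_k$ over $k<k_1$ are bounded. By (11), $\bar s_{k_1}\asymp3^{-k_1}$. Each of these steps reduces $\bar s_k$ by a bounded factor, so also $\bar s_{k_1}\asymp\delta^2$. Thus $k_1=2\log_3(1/\delta)+O(1)$.

The numbers $t_j=\bar s_{k_1+j}/\delta^2$ satisfy $t_0\asymp1$, $t_{j+1}\le t_j/2$ and $t_{j+1}\asymp t_j^{3/2}$. Hence $\log(1/t_j)\asymp(3/2)^j$ for $j\ge C$. Since $\log(\delta^2/\eta)\asymp\log n$, a further $\log_{3/2}\log n+O(1)$ steps are taken. □

THEOREM 4.6. *Consider Gaussian data with $\delta\ge n^{-1/1400}$ and $m\le\Lambda n$. W.h.p., a method with at most $N(n,\delta)-C$ steps does not return a least squares solution.*

*Proof.* By Proposition 2.1 and (4), it suffices to show that a regular method w.h.p. has $\|y_+\|_m^2>(1-\kappa)/2+2\varepsilon$. Suppose that this fails on the event of Lemma 4.2. Write $v_0=\sin\varphi$ and $\sqrt{1-\kappa}=\sin\varphi_0$, with both angles in $[0,\pi/2]$. Then (14) gives

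$$0\le\Xi\le\frac{\cos(\varphi-\varphi_0)-1}{\sqrt2}+C\sqrt\varepsilon.$$

So $|s_0-\kappa|$ and $\|\omega-\kappa B_+\|_m$ are $O(\varepsilon^{1/4})$. By Lemma 4.3 and (10),

$$s_k\ge\Phi_\delta(s_{k-1})-C\varepsilon^{1/4}/\delta.$$

Since $\Phi_\delta$ is increasing and $2/\pi$-Lipschitz, it follows that $s_k\ge\bar s_k-C\varepsilon^{1/4}/\delta$ for all $k$. But $s_T=0$, so $\bar s_T\le n^{-1/9}$. This contradicts Lemma 4.5. □

**5. Upper bounds.** We now choose the weights so that Lemma 4.3 is nearly an equality. The idea of assembling a solution from prescribed orthogonal increments comes from incremental message passing [14, 8]. Here each increment is produced by one solve.

PROPOSITION 5.1. *Consider Gaussian data with $2n\le m\le\Lambda n$, and let $n^{-1/12}\le\rho\le\frac12$. Put $\nu=(1-\rho)^2\kappa$. Let $s_k$ be the sequence (15) with $1/\nu-1$ in place of $\delta$, and let $K\ge1$ be the first index with $s_K\le\rho^2$. A randomized method with $K$ steps and diagonal weights achieves $f(x)\le f^*+C\rho m$ w.h.p.*

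*Proof.* For the analysis append one idle step, so that $T=K+1\le\log n$. Set

$$v_0=\sqrt{1-\nu},\qquad v_k=\sqrt{s_{k-1}-s_k}\quad(1\le k\le K),\qquad v_{K+1}=\sqrt{s_K}.$$

The $s_k$ are the tail sums of this unit vector. For $0\le k\le K$ we have $s_k=2\nu F_k$ and $v_k\ge c\rho$. With $\kappa'=(1-\rho)\kappa$, define the target increments

$$\bar\omega_k=\frac{\kappa'(\phi_{k-1}-\phi_k)}{v_k}=\psi_k+\theta_k\gamma_k.$$

Here $\psi_k$ and $\theta_k=\kappa'\Pr(B>0\mid\gamma_{<k})\in(0,\kappa')$ depend only on $\gamma_{<k}$. For the scalar versions, orthogonality gives

$$\mathrm E\bar\omega_k^2=\kappa/2,\qquad \mathrm E[\gamma_k\bar\omega_k]=\kappa'/2,\qquad \mathrm E[\gamma_j\bar\omega_k]=0\quad(1\le j<k). \tag{16}$$

Let $t=\rho n$. At step $k$ the method solves (3) with

$$P=t\,\mathrm{diag}\big((1-\theta_k)/\theta_k\big),\qquad r=-\psi_k/\theta_k,$$

the operations being taken row by row. From the answer it recovers $w=P^{-1}(r-Ad_k)$. Provided $\Pi_kw\ne0$, orthogonalization of $w$ and $d_k$ gives $\hat w_k$, $\xi_k$, $u_k$ and $g_k$. The method completes $g_k$ to $\gamma_k$ with its own random numbers.

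Work on the event of Lemma 4.2, and measure vector errors in $\|\cdot\|_m$. We show that $\bar w=-\bar\omega_k/t$ nearly minimizes (8). By that lemma and (16), for $1\le j<k$ both $\langle\omega_j,\bar\omega_k\rangle$ and $\langle g_j,\bar\omega_k\rangle$ are $O(\varepsilon/(\rho\log n))$. This does not use the accuracy of the earlier steps, so errors do not propagate. Consequently

$$\sum_{j<k}(u_j^T\bar w)u_j=O(\varepsilon/\rho^2),\qquad \sqrt n\,\frac{\Pi_k\bar w}{\|\Pi_k\bar w\|}=-\bar\omega_k+O(\varepsilon/\rho^2),$$

and

$$g_k^T\bar w+\sqrt n\,\|\Pi_k\bar w\|=\frac{m(\kappa-\kappa')}{2t}+O(\varepsilon/\rho^3)=1+O(\varepsilon/\rho^3).$$

The choice of $P$ and $r$ makes $P\bar w-r+\gamma_k-\bar\omega_k=0$. Therefore $\nabla\Psi_k(\bar w)=O(\varepsilon/\rho^3)$. Since $P\succeq t\rho\,\mathrm{Id}$, strong convexity gives $tw=-\bar\omega_k+O(\varepsilon/\rho^4)$. In particular $\Pi_kw\ne0$, and

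$$\omega_k=\bar\omega_k+O(\varepsilon/\rho^4)=\bar\omega_k+O(\rho).$$

Return $x=v_0^{-1}\sum_{k=1}^Kv_k\xi_k$. The sum of the $v_k$ is bounded, and both $v_{K+1}$ and $\|\phi_K\|_m$ are $O(\rho)$. The increments telescope, so

$$v_0y=B-\kappa'(B_+-\phi_K)+O(\rho)=B-\kappa B_++O(\rho).$$

The positive part of $B-\kappa B_+$ is $(1-\kappa)B_+$. Since $v_0^2\ge\max(1-\kappa,\rho)$, we get $\|y_+\|_m^2\le(1-\kappa)/2+C\rho$. Now use (4). □

Note that $K=O(\log(1/\rho))$. Together with Theorem 4.4, this shows that at $m=2n$ the cost of reaching $f(x)\le\eta m$ is $\Theta(\log(1/\eta))$ solves, for $n^{-1/13}\le\eta\le c$.

To obtain an exact solution we finish with Han's iteration, using unit steps.

PROPOSITION 5.2. *Consider Gaussian data with $\delta\ge n^{-1/1400}$ and $m\le\Lambda n$. W.h.p., from every $x$ with $f(x)\le f^*+n^{-1/14}m$, the iteration $x\leftarrow A_{I(x)}^\dagger b_{I(x)}$ reaches a least squares solution in $O(1)$ steps.*

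*Proof.* Put $\tau=n^{-1/70}$, so that $\delta\ge\tau^{1/20}$. Let $y^*=Ax^*-b$, $M=A_{I^*}^TA_{I^*}$ and $H=AM^{-1}A^T$. Let $H^\circ$ be the off-diagonal part of $H$. We claim that, w.h.p.:

1. $\|A\|\le C\sqrt n$, $M\succeq c\delta^2n\,\mathrm{Id}$, and $1-H_{ii}\ge c\delta$ for $i\in I^*$;
2. all $|y_i^*|\ge n^{-2}$, and at most $\tau^{0.9}m$ of them are below $\tau$;
3. $\|H^\circ_{SS}\|\le\tau^{1/5}$ whenever $|S|\le4\tau^{0.9}m$.

These statements are invariant under row sign changes. By Proposition 2.2, it suffices to prove them with $I^*$ replaced by a fixed set $I$ satisfying $|I|\ge n+\delta n/2$, and with $x^*=A_I^\dagger b_I$.

The first follows from the singular value bounds and from the fact that $1-H_{ii}$ has the beta distribution with parameters $(|I|-n)/2$ and $n/2$. Given $A$, the variable $y_i^*$ is centered normal, with variance $1-H_{ii}$ on $I$ and $1+H_{ii}$ off $I$. Markov's inequality then gives the second.

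For the third, take unit vectors $p,q$ with disjoint supports. On the matrices satisfying the first two bounds in item 1, $p^THq$ is $C\delta^{-4}n^{-1/2}$-Lipschitz in $A$. It is odd under changing the signs of the rows in the support of $p$. It therefore has an odd, and hence centered, Lipschitz extension to all matrices. Apply Gaussian concentration, with a union bound over supports and nets. Every block $H_{S',S\setminus S'}$, with $S'\subseteq S$ and $S$ as in item 3, then has norm at most

$$C\delta^{-4}(\tau^{0.9}\log n)^{1/2}\le\tau^{1/5}/4.$$

The matrix $H^\circ_{SS}$ is four times the average of these blocks, padded with zeros. This proves the claim.

Let $J(x)$ be the symmetric difference of $I(x)$ and $I^*$. By item 2,

$$\|y_J^*\|\le\tau^{3/2}\sqrt m\quad\Longrightarrow\quad|J|\le2\tau^{0.9}m. \tag{17}$$

On $J(x)$ we have $|y_i^*|\le|y_i-y_i^*|$. So, in the ball $\|x-x^*\|\le\tau^2$,

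$$\|y^*_{J(x)}\|\le C\tau^2\sqrt m. \tag{18}$$

In this ball, with $S=I^*\setminus I(x)$, items 1 and 3 give

$$A_{I(x)}^TA_{I(x)}\succeq(1-\|H_{SS}\|)M\succeq c\delta^3n\,\mathrm{Id}.$$

By convexity, $f-f^*\ge c\delta^3n\tau^4>\tau^5m$ outside the ball. The starting point therefore satisfies (18).

Now consider one step from any point satisfying (18). Let $J$ and $J'$ be the old and new sets, and let $y'$ be the new residual. Let $\Sigma$ be diagonal on $J$, with entries $-1$ on $I^*$ and $+1$ elsewhere. Subtracting the normal equations for $x^*$ from those for the new point gives

$$y'=y^*-H_{\cdot J}\Sigma y'_J.$$

Restrict this identity to $J$. Items 1 and 3 show that $\|y'_J\|\le C\|y_J^*\|/\delta$.

Put $p=H^\circ_{\cdot J}\Sigma y'_J$. Each $y_i^*-p_i$ is a positive multiple of $y'_i$, so $|y_i^*|\le|p_i|$ on $J'$. Since $\|H^\circ\|\le C\delta^{-2}$, we first get $\|y^*_{J'}\|\le C\delta^{-3}\|y_J^*\|$, and so (17) applies to $J'$. Item 3, applied to $J\cup J'$, now improves the estimate to

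$$\|y^*_{J'}\|\le C\tau^{1/5}\delta^{-1}\|y_J^*\|\le\tau^{1/10}\|y_J^*\|.$$

Thus (18) persists, and after a bounded number of steps $\|y_J^*\|<n^{-2}$. Then $J$ is empty, and the next iterate is $x^*$. □

THEOREM 5.3. *Consider Gaussian data with $\delta\ge n^{-1/1400}$ and $m\le\Lambda n$. The least number of steps with which a method of Section 2 finds an exact least squares solution w.h.p. is*

$$2\log_3(1/\delta)+\log_{3/2}\log n+O(1).$$

*The upper bound is attained by a randomized method with diagonal weights.*

*Proof.* The lower bound is Theorem 4.6. For the upper bound take $\rho=n^{-1/12}$ in Proposition 5.1. Then $\delta\le1/\nu-1\le2\delta$, so Lemma 4.5 gives $K=N(n,\delta)+O(1)$. Proposition 5.2 completes the computation. □

To locate the peak we also need an upper bound below the threshold. An elementary one is enough, and we do not claim that it is sharp.

PROPOSITION 5.4. *For Gaussian data with $m=\lfloor\alpha n\rfloor$ and fixed $0<\alpha<2$, some method w.h.p. finds a solution of $Ax\le b$ in $O(\log\log n)$ steps. The constant depends on $\alpha$.*

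*Proof.* Gordon's inequality [9] states that, for a closed set $S$ of unit vectors and a standard Gaussian vector $g\in\Re^m$,

$$\mathrm E\min_{z\in S}\|A^Tz\|\ge\sqrt{n-1}-\mathrm E\max_{z\in S}g^Tz.$$

For the nonnegative unit vectors, the last expectation is at most $\sqrt{m/2}$. By concentration, w.h.p. $\|A^Tz\|\ge c\sqrt n\|z\|$ for all $z\ge0$. Gradient descent on $\|(y+1)_+\|^2$, with step length $c/n$, therefore converges linearly. In $O(1)$ steps it makes $\|(y+1)_+\|_m^2$ smaller than any prescribed constant.

At the $k$th subsequent step, starting with $k=0$, put $\tau=2^{-k}$, $\eta_k=\|(y+\tau)_+\|_m^2$ and $z=(y+3\tau/4)_+$. Replace $x$ by $x-A^Tz/n$. With $E=AA^T/n-\mathrm{Id}$, the new residual satisfies

$$y'+\tau/2\le-\tau/4-Ez.$$

Since $\|E\|\le C$, the supports of $z$ and $(y'+\tau/2)_+$ have at most $C\eta_km/\tau^2$ elements. The singular value bounds and a union bound give, w.h.p., $\|E_{SS}\|\le C(|S|/m)^{1/4}$ for every $S$. Hence $\eta_{k+1}\le C2^k\eta_k^{3/2}$. If $\eta_0$ is small, then after $O(\log\log n)$ steps we have $m\eta_k\le4^{-k}$, which forces $y\le0$. □

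**6. Application to Han's algorithm.** We return to the original algorithm. It starts at $x^0=0$, takes $d^k=-A_I^\dagger y_I$ with $I=I(x^k)$, and uses the smallest nonnegative step that minimizes $f$ along $d^k$.

THEOREM 6.1. *On Gaussian data with $m=\lfloor\alpha n\rfloor$ and $\alpha$ fixed, the number of iterations of this algorithm is, w.h.p.,*

1. *at most $C_\alpha\log\log n$ if $0<\alpha<1$;*
2. *at least $(\frac12-o(1))\log_9n$ if $\alpha=2$;*
3. *at most $C\log n/\log\alpha$ if $\alpha\ge\alpha_0$, where $C$ and $\alpha_0$ are absolute.*

*Proof.* The second statement is contained in Theorem 4.4.

Let $\alpha<1$, with constants depending on $\alpha$. W.h.p. all $m$ singular values of $A$ are of order $\sqrt n$. Then $A_Id^k=-y_I$ and $\|d^k\|^2\le Cf(x^k)/n$. The contribution of the active rows to $f$ vanishes at step length 1, and that of the other rows is nondecreasing. So the step length is at most 1, and no row leaves the active set. Moreover

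$$f(x^k+\lambda d^k)\le(1-2\lambda+C\lambda^2)f(x^k).$$

Thus $f$ decreases geometrically, and $\|d^k\|\le1/\log n$ after $O(\log\log n)$ iterations.

If $i\notin I(x^k)$, then row $i$ has been strictly satisfied at every iterate so far. By convexity of the line search functions, deleting it changes neither $x^k$ nor $d^k$. The run without this row is independent of $(a_i,b_i)$, and the density of $b_i$ is at most 1. Integrating over the deleted row and summing over $i$ gives, for each fixed $\eta$,

$$\mathrm E\big[f(x^k+d^k);\ \|d^k\|\le\eta\big]\le m\eta^3,\qquad \Pr\big(f(x^k+d^k)>0,\ \|d^k\|\le\eta\big)\le m\eta.$$

By the first bound, $\|d^k\|\le\eta$ implies $\|d^{k+1}\|\le\eta^{5/4}$, except with probability $C\sqrt\eta$. Starting from $\eta=1/\log n$, these probabilities sum to $o(1)$. After $O(\log\log n)$ further iterations $\eta\le n^{-2}$, and the second bound gives termination.

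Now let $\alpha$ be large, with all constants absolute. We claim that w.h.p.

$$\left\|A_{I(x)}^TA_{I(x)}-\tfrac m2\mathrm{Id}\right\|\le C\alpha^{-1/3}m\qquad\text{for all }x. \tag{19}$$

Take a net of mesh $1/\alpha$ in the unit sphere of $\Re^{n+1}$, with at most $(3\alpha)^{n+1}$ points. Bernstein's inequality and a union bound give two facts for every net point $v$. First, (19) holds for the set of rows on which $[A,b]v\ge0$. Second, at most $2m/\sqrt\alpha$ entries of $[A,b]v$ are smaller than $1/\sqrt\alpha$ in size. Since $\|[A,b]\|\le C\sqrt m$, each $I(x)$ differs from one of these sets in at most $Cm/\sqrt\alpha$ rows. W.h.p. every submatrix with that many rows has squared norm at most $Cm\log\alpha/\sqrt\alpha$. This proves (19).

It follows that $f(x)-f^*\asymp m\|x-x^*\|^2$, and that a unit Newton step multiplies $\|x-x^*\|$ by at most $C\alpha^{-1/3}$. Exact line search does at least as well in $f$. Since $f(0)\le m$ w.h.p., we get $\|x^k-x^*\|\le C(C\alpha^{-1/3})^k$. Once this is below $n^{-3}$, item 2 in the proof of Proposition 5.2 gives $I(x^k)=I^*$, and the next iterate is exact. □

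**7. Summary and Future Work.** For Gaussian data and the methods of Section 2, the ratio $m/n=2$ is the only fixed ratio at which $O(\log\log n)$ solves do not suffice. Above it, for bounded $\delta\ge n^{-1/1400}$, formula (1) gives the optimal count up to an additive constant. A peak where Bramley and Winnicka saw one is therefore a property of the problem. The results are asymptotic, and their constants are not meant to predict iteration counts at the sizes tested in [2].

Three questions remain open here. At $m=2n$ we have matching orders for approximate solutions, but no upper bound for exact termination. For Han's algorithm we have no upper bound when $1\le\alpha<\alpha_0$, and it may be much slower than the best method near the threshold. Finally, the variant in [2] that uses QR factorization with column pivoting agrees with Han's algorithm when $A_I$ has full column rank. Otherwise its pivoting uses information about $A$ that (2) does not supply, and our lower bounds do not cover such steps.
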